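# Combinatory Categorial Grammars: An Exact Condition for Finite Elasticity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In (Kanazawa, 1998) the $k$-valued classical categorial grammars were shown to have finite elasticity, and so to be learnable in the sense of (Gold, 1967). Kanazawa left open which collections of combinatory rules preserve this property. Theorem 14 of (Costa Florêncio, 2001) asserts it for *conservative* rules, whose result has lower degree than the functor and no new variables. This excludes every form of composition. Another sufficient condition, for certain classes of general combinatory grammars, is given in (Moreau, 2005).

This paper gives a condition that is necessary, sufficient and decidable (Theorem 15). It applies to every finite set of *linear* rules that contains forward application. Linear rules include composition of any degree and direction, permutation and wrapping. Substitution may be added under a separation condition. The lexical types are unrestricted.

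Rules that raise the degree can satisfy the condition. In particular, there is one fixed set of rules under which the $k$-valued grammars have finite elasticity for each $k$, and together generate all $\epsilon$-free tree-adjoining languages (Theorem 18).

We also show that the earlier theorem is false in the generality in which it was stated (Proposition 19). It is true for the conservative rules listed in that paper, application and substitution, and this case is contained in Theorem 15.

## 2 Finite elasticity

**Definition 1** (Wright, 1989; Motoki et al., 1991) A class of languages has *infinite elasticity* if there are sentences $s_0,s_1,\dots$ and members $L_0,L_1,\dots$ with $s_n\notin L_n$ and $s_0,\dots,s_n\in L_{n+1}$ for all $n$. Otherwise it has *finite elasticity*.

**Theorem 2** (Wright, 1989) *An r.e. class of grammars with decidable universal membership is effectively learnable from positive data if its languages have finite elasticity.*

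**Theorem 3** (Kanazawa, 1998) *Let $\mathcal M$ have finite elasticity, and let $Q$ relate each sentence to finitely many sentences. Then $\{Q^{-1}[M]: M\in\mathcal M\}$ has finite elasticity.*

## 3 Classical Categorial Grammar

Fix a finite set of *slashes* containing $/$ and $\backslash$. Further slashes are allowed, as in multimodal CCG (Baldridge and Kruijff, 2003). The signs $\circ$ and $\bullet$ range over slashes.

**Definition 4** The set $\mathrm{Tp}$ of *types* is freely generated from the primitive types, among them $t$, by the operations $A\circ B$. An *entry* is a pair $\circ B$, and is said to *hold* $B$. A *stack* $\delta$ is a finite sequence of entries, and $\mathrm{pat}(\delta)$ is its word of slashes. We write $A\delta$ for $A$ followed by the entries of $\delta$, and call $A$ a *prefix* of $A\delta$. A type *has* the entry $\circ B$ if it has a prefix $A\circ B$.

Slashes associate to the left, and the result is always written first, as in (Steedman, 2000). An *application rule* has premises $X\circ Y$ and $Y$, in some order, and result $X$. Classical grammars use forward application $X/Y,\ Y\Rightarrow X$ and backward application $Y,\ X\backslash Y\Rightarrow X$.

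A grammar over a finite alphabet $\Sigma$ is *$k$-valued* if it gives each symbol at most $k$ types, and *rigid* if it is 1-valued.

**Definition 5** Let $R$ be a set of rules. A *structure* is an ordered tree with symbols at the leaves and rules at the other nodes, each rule having one daughter per premise. A *derivation* in a grammar $G$ adds a type to each node, so that the leaves agree with $G$ and every *step* is an instance of its rule. It is *complete* if its root has type $t$. The structures of the complete derivations form $\mathrm{FL}(G)$, and their yields form $\mathrm L(G)$.

## 4 Combinatory Categorial Grammar

We consider rules of the form
$$X\alpha,\ Y_1\beta_1,\ \dots,\ Y_r\beta_r\ \Rightarrow\ X\gamma\qquad(r\ge0),$$
with the premises in any fixed order. Here $X$ and the $Y_i$ are variables, all entries hold variables, $\alpha$ is nonempty, and $X$ occurs only where shown. The premise $X\alpha$ is the *functor*, and the others are the *arguments*. A step *consumes* the values of $Y_1,\dots,Y_r$.

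**Definition 6** Such a rule is *linear* if

1. each of its variables other than $X$ occurs exactly once in $\alpha\beta_1\cdots\beta_r$ and exactly once in $Y_1,\dots,Y_r,\gamma$, and
2. each $Y_i$ occurs in $\alpha\beta_1\cdots\beta_{i-1}$.

A *substitution rule* has functor $X\circ Y\bullet Z$, argument $Y\bullet Z$ and result $X\bullet Z$. It *shares* the slash $\bullet$.

Application is linear. So are generalized composition $X\circ Y,\ Y\beta\Rightarrow X\beta$, permutation $X\circ Y\bullet Z\Rightarrow X\bullet Z\circ Y$, and wrapping $X\circ Y\bullet Z,\ Y\Rightarrow X\bullet Z$. A linear rule may also change slashes.

**Definition 7** A finite set $R$ of linear rules and substitution rules, containing forward application, is *separated* if no slash shared by a rule of $R$ occurs in a linear rule of $R$ other than an application rule.

The restriction on slashes is vacuous when there is no substitution. In Sections 4.1–4.3, $R$ is separated and $d$ is the greatest length of a stack $\alpha$, $\beta_i$ or $\gamma$ in its rules.

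**Definition 8** For each rule of $R$ and each word of slashes $u$, put $u\,\mathrm{pat}(\alpha)\to u\,\mathrm{pat}(\gamma)$. A *pump* for $R$ consists of words $c,p,q$ and a nonempty word $v$ such that
$$v^np\ \to^*\ c\ \to^*\ v^nq\qquad\text{for all }n\ge0 .$$

So a pump takes an arbitrarily long stack apart and then rebuilds the same slashes.

### 4.1 A necessary condition for finite elasticity

**Theorem 9** (Büchi, 1964; Caucal, 1992) *For a finite system of rules that rewrite suffixes, the words reachable from a given word form an effectively constructible regular set.*

Apply this to $\to$ and to its converse. For each word $c$ we obtain deterministic automata, reading from right to left, for $\{u:u\to^*c\}$ and $\{u:c\to^*u\}$. Call $c$ *critical* if these automata have reachable accepting states $s$ and $s'$, respectively, such that one nonempty word leads both from $s$ to $s$ and from $s'$ to $s'$. This is decided by looking for a cycle in the product automaton.

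**Lemma 10**

1. *If some word is critical, $R$ has a pump.*
2. *If $u_ip\to^*c\to^*u_iq$ for all $i\ge0$, and each $u_i$ is a proper suffix of $u_{i+1}$, then $c$ is critical.*

**Proof:** For 1, let $p$ and $q$ lead to $s$ and $s'$, and let $v$ label the common loop. For 2, choose $i<j$ such that $(u_ip,u_iq)$ and $(u_jp,u_jq)$ lead to the same pair of states. The word $v$ with $u_j=vu_i$ labels a loop at both. $\square$

**Proposition 11** *If $R$ has a pump, the rigid structure languages over some finite alphabet have infinite elasticity.*

**Proof:** Let $z$ be primitive, and let $z[u]$ be $z$ followed by the stack with pattern $u$ whose entries all hold $z$. The grammar $G_n$ assigns
$$f\mapsto t/(z[v^nq]),\qquad g\mapsto z[v^np],$$
and has one further symbol of type $z[\mathrm{pat}(\beta)]$ for each argument $Y\beta$ of a rule.

Give all variables except $X$ the value $z$. Then $v^np\to^*c\to^*v^nq$ becomes a derivation of $z[v^nq]$ from $g$ and the further symbols. Applying $f$ completes it. Let $T_n$ be its structure.

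If $m\ge n$, then $T_n\in\mathrm{FL}(G_m)$, because $X$ absorbs the additional entries. If $n-m>|c|$, then $T_n\notin\mathrm{FL}(G_m)$. Indeed, each step changes the number of entries of the functor by $|\gamma|-|\alpha|$, so the node corresponding to $c$ would have $|c|-(n-m)|v|<0$ entries. With $e=|c|+1$, take $s_i=T_{(i+1)e}$ and $L_i=\mathrm{FL}(G_{ie})$. $\square$

### 4.2 Limit grammars

Fix a nonprincipal ultrafilter on $\mathbb N$, to which "almost all" refers. Let $\mathrm{Tp}^*$ be the ultrapower of $\mathrm{Tp}$: sequences of types are identified if they agree for almost all indices, and slashes act coordinatewise. We still call its elements types. They inherit two properties from $\mathrm{Tp}$.

- **(U1)** If $A\circ B=A'\bullet B'$, then $A=A'$, $B=B'$ and the slashes agree.
- **(U2)** No type equals an expression that contains that type and at least one slash.

A *limit grammar* is a rigid grammar over a finite alphabet with types in $\mathrm{Tp}^*$. Its stacks and derivations are finite, as before. The next proof uses the familiar fact that such an algebra is locally free (Mal'cev, 1971).

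**Lemma 12** *Suppose that the rigid structure languages over $\Sigma$ have infinite elasticity. Then there is a limit grammar such that no finitely generated subalgebra of $\mathrm{Tp}^*$ contains all values of variables in its complete derivations.*

**Proof:** Let structures $T_n$ and grammars $G_n$ witness infinite elasticity. For each $w$ that has a type in almost all $G_n$, let $G(w)$ be the class of $(G_n(w))_n$. Each $T_i$ has a complete derivation in almost all $G_n$, and hence in $G$.

Suppose that a finitely generated subalgebra $\mathcal B$ contains all the values. We may assume that it contains $t$ and every $G(w)$. Take a minimal finite generating set. By minimality and (U2), no generator has the form $A\circ B$ with $A,B\in\mathcal B$. By (U1), the set therefore generates $\mathcal B$ freely.

Choose a representing sequence for each generator. Let $\varphi_n:\mathcal B\to\mathrm{Tp}$ be the homomorphism sending each generator to its $n$th term. Then $(\varphi_n(A))_n$ represents $A$ for every $A\in\mathcal B$. So for some $n$ we have $\varphi_n(t)=t$, and $\varphi_n(G(w))=G_n(w)$ wherever $G(w)$ is defined. This $\varphi_n$ maps complete derivations in $G$ to complete derivations in $G_n$. Hence $T_n\in\mathrm{FL}(G_n)$, a contradiction. $\square$

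For the rest of this subsection fix a limit grammar $G$. The *chain* of a symbol $w$ is the sequence $w_0,w_1,\dots$ of prefixes of $G(w)$: put $w_0=G(w)$, and $w_{j+1}=A$ whenever $w_j=A\circ B$. A chain may be infinite, but by (U2) it has no repetitions. Its members are *chain types*.

The *path* of a leaf in a derivation goes upward from functor to result until it reaches an argument or the root. The *head* of the derivation is the symbol whose path reaches the root.

Along the path of a leaf $w$ we write the current type as $w_j\delta$, beginning with $j=0$ and $\delta$ empty. Suppose the current type is used as a premise with displayed stack $\alpha$ or $\beta_i$. If $\delta$ is shorter than that stack, we move entries from the end of $w_j$ to the front of $\delta$, raising $j$, until the lengths agree. This *opens* those entries. If the premise is the functor, we then replace the suffix $\alpha$ of $\delta$ by $\gamma$. The final value of $j$ is the *depth* of the leaf.

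This bookkeeping has three properties.

- **(P1)** Just after an opening, $|\delta|\le d$.
- **(P2)** Every consumed type, and every type held in one of the stacks $\delta$, is held by an opened entry of some leaf of the derivation. This follows by induction, since each $Y_i$ and each variable of $\gamma$ occurs in $\alpha\beta_1\cdots\beta_r$.
- **(P3)** Let a leaf $w$ have depth $j>0$, and let $w_0=w_j\pi$. Let $\delta'$ be its stack just after the last opening, and $\delta''$ its final stack. Then $\mathrm{pat}(\pi)\to^*\mathrm{pat}(\delta')\to^*\mathrm{pat}(\delta'')$, since no step on the path touches $w_j$.

The next lemma records how many entries have been merged by substitution. When $R$ has only linear rules, it holds with $K_0=\emptyset$ and $\omega=1$.

**Lemma 13** *There are a finite set $K_0$ of types and positive integer weights $\omega(A\circ B)$ such that:*

1. *$\omega(A\circ B)=1$ if $\circ$ is not shared.*
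2. *For every substitution step in a derivation, $\omega(X\circ Y)=1$, and unless $Z\in K_0$,*
$$\omega(X\bullet Z)=\omega(X\circ Y\bullet Z)+\omega(Y\bullet Z).$$

**Proof:** In this proof $\bullet$ and $\bullet'$ denote shared slashes. A derivation with head $w$ and root type $A$ has the following properties.

(a) A prefix $X\bullet Z$ of $A$ lies on the chain of $w$, unless it is $A$ itself and the last step is a substitution.

(b) If $A=X\bullet Z$, then $X=w_j$ and $w_i=w_{i+1}\bullet Z$ for some $i<j$.

Both are clear at a leaf, and we proceed by induction. In a linear step $\gamma$ has no shared slash. So the prefix in (a) is a proper prefix of the functor and lies on the chain, which also gives (b). In a substitution step, proper prefixes of the result are proper prefixes of the functor, which gives (a). Property (b) passes from the functor to the result with $j$ raised by one.

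Whenever the chains of $w$ and $w'$ meet, let $w_m$ be their first common member, and put the types held by the last entries of $w_0,\dots,w_{m-1}$ into a set $K_1$. This set is finite. As chains are closed under prefixes, we obtain:

(c) If $w_i=w_{i+1}\bullet Z$ with $Z\notin K_1$, every chain that meets the chain of $w$ contains $w_i$.

Call $Z$ a *loop* if some type $Z\bullet Z$ is derivable. We show that there are finitely many loops. Let $Z\bullet Z$ have a derivation with head $w$, where $Z\notin K_1$. By (b), $Z=w_j$ and $w_i=w_{i+1}\bullet Z$ for some $i<j$.

We claim that no step of any derivation has the entry $\bullet Z$ in its functor but not in its result. Otherwise take a smallest derivation ending in such a step. By separation, the step is an application with argument $Z$, or a substitution with argument $Z\bullet'Z'$ where $\bullet'Z'\ne\bullet Z$. By (U2), this argument lacks the entry $\bullet Z$. The chain of its head contains a prefix of $Z$, so by (c) it contains $w_i$. The lexical type of that head thus has the entry $\bullet Z$, and the entry was lost within the derivation of the argument. This contradicts minimality.

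So every type derived with head $w$ has the entry $\bullet Z$. By (U2), no type $w_l\bullet'w_l$ with $l>j$ has it. Hence each head accounts for at most one loop outside $K_1$. Let $K_0$ consist of $K_1$ and all loops.

Call $X\bullet Z$ *heavy* if $Z\notin K_0$ and it is the result of a substitution step in some derivation. Let $X\circ Y\bullet Z$ be the functor of that step. By (b), $X\circ Y=w_j$ and $w_i=w_{i+1}\bullet Z$ for some $w$ and $i<j$. By (c), every chain containing $X$ contains $w_j$. So $X\circ Y$ is the only chain type that extends $X$ by one entry, and the heavy type determines both premises.

Moreover, a heavy type is not a chain type. If it were, we would have $\circ Y=\bullet Z$, and the argument would make $Z$ a loop. By (a), every derivation of a heavy type therefore ends in a substitution with the same two premises.

Give weight 1 to complex types that are not heavy. Give a heavy type the sum of the weights of its premises, by induction on the size of its smallest derivation. Both requirements follow, since $X\circ Y$ is a chain type in every substitution step by (b). $\square$

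The following lemma is the central step, and does not depend on the absence of pumps. Its proof combines a weighted variant of the count invariant of (van Benthem, 1986) with a dimension bound.

**Lemma 14** *Only finitely many types are consumed in the complete derivations of $G$.*

**Proof:** Let $V$ be the rational vector space with a basis vector $[A]$ for each type $A$. Join each type $A\circ B$ to $A$ by an edge. By (U1) and (U2) this graph is a forest. Choosing a base point in each component, we can therefore define $\nu:\mathrm{Tp}^*\to V$ with
$$\nu(A\circ B)=\nu(A)+\omega(A\circ B)\,[B].$$
Define a linear map $\lambda:V\to V$ by $\lambda[Y]=\nu(Y)+[Y]$. Let $W$ be the finite-dimensional space spanned by $\nu(t)$, the vectors $\nu(G(w))$, and the $[Z]$ with $Z\in K_0$.

For each step of a derivation there is a positive integer $m$ such that
$$\nu(X\gamma)\equiv\nu(X\alpha)+m\sum_{i=1}^r\bigl(\nu(Y_i\beta_i)-\lambda[Y_i]\bigr)\pmod W.\tag{1}$$
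For application, take $m=\omega(X\circ Y)$. For any other linear rule, the displayed entries have weight 1, and (1) holds with $m=1$ by the first clause of Definition 6. For substitution, it holds with $m=1$ by Lemma 13.

We assign a vector $\kappa_D$ to each derivation $D$. A leaf gets $0$. If $D_0$ derives the functor of the last step and $D_1,\dots,D_r$ derive its arguments, put
$$\kappa_D=\kappa_{D_0}+m\sum_{i=1}^r(\kappa_{D_i}+[Y_i]).$$
The support of $\kappa_D$ is exactly the set of types consumed in $D$. If $D$ has root type $A$, induction using (1) gives
$$\nu(A)+\lambda\kappa_D\in W.\tag{2}$$
In particular, $\lambda\kappa_D\in W$ when $D$ is complete.

Now take any finite family of complete derivations. Let $E$ be spanned by the $[Y]$ for the types $Y$ consumed in them, and put $N=W+\lambda E$. By (2), $\nu(A)\in N$ for the type $A$ of each of their nodes. So $\nu(Y_i\beta_i)-\lambda[Y_i]\in N$ at each of their steps. In other words, modulo $N$ the vector $[Y_i]$ lies in the span of the types held by $\beta_i$.

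Each variable of $\beta_i$ occurs in $\gamma$ or is some $Y_l$ with $l>i$. Each variable of $\alpha$ occurs in $\gamma$ or is some $Y_l$. Descending induction on $i$ now shows that, modulo $N$, the types held by $\alpha$ lie in the span of those held by $\gamma$. Consequently, at every point of a path, the span modulo $N$ of the types held by the current stack contains the types held by all entries opened so far on that path.

For each symbol, choose a leaf of greatest depth in the family, and take its stack just after its last opening, if there is one. By (P1) these stacks hold at most $d|\Sigma|$ types altogether. By (P2), these types together with $N$ span a space containing $E$. Writing $\bar\lambda:E\to V/W$ for the map induced by $\lambda$, we obtain
$$\dim E\le\dim N+d|\Sigma|=\operatorname{rank}\bar\lambda+\dim W+d|\Sigma|.$$
Thus $\dim\ker\bar\lambda\le\dim W+d|\Sigma|$.

This kernel contains $\kappa_D$ for every $D$ in the family, and the bound does not depend on the family. So the vectors $\kappa_D$ of all complete derivations span a finite-dimensional space. The union of their supports is therefore finite. $\square$

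### 4.3 Necessary and sufficient conditions for finite elasticity

**Theorem 15** *For a separated set $R$ the following are equivalent, and it is decidable whether they hold.*

1. *$R$ has no pump.*
2. *Over every finite alphabet, the rigid structure languages have finite elasticity.*
3. *Over every finite alphabet and for every $k$, the $k$-valued structure languages have finite elasticity.*

*When they hold, the $k$-valued string languages also have finite elasticity, and the $k$-valued grammars are effectively learnable both from structures and from strings.*

**Proof:** Consider the decidable condition

4. No word of length at most $d$ is critical.

Proposition 11 shows that 2 implies 1, and Lemma 10 shows that 1 implies 4. To derive 2 from 4, suppose that 2 fails, and take $G$ from Lemma 12.

The depths of leaves in complete derivations of $G$ must be unbounded. For if $J$ bounded them, then by (P2) all values of variables would be generated by the types $w_j$ with $j\le J$ and the types held by their last entries. This is a finite set.

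A path in a complete derivation ends in a type $Y\beta$, where either $Y$ is consumed and $|\beta|\le d$, or $Y=t$ and $\beta$ is empty. By Lemma 14 there are finitely many possible $Y$. By (P1) there are finitely many possible patterns $c$ of the stack just after the last opening, all of length at most $d$. So there are leaves of depths $0<j_0<j_1<\cdots$ that agree in their symbol $w$, in $Y$, in $\mathrm{pat}(\beta)$ and in $c$.

Write
$$w_0=w_{j_0}\pi,\qquad w_{j_0}=w_{j_i}\rho_i,\qquad Y=w_{j_0}\delta .$$
Then $Y=w_{j_i}\rho_i\delta$, so the final stack of the $i$th leaf has pattern $\mathrm{pat}(\rho_i\delta\beta)$. By (P3),
$$\mathrm{pat}(\rho_i)\,\mathrm{pat}(\pi)\ \to^*\ c\ \to^*\ \mathrm{pat}(\rho_i)\,\mathrm{pat}(\delta\beta).$$
Each $\rho_i$ is a proper suffix of $\rho_{i+1}$. By Lemma 10, $c$ is critical, so 4 fails. Hence 1, 2 and 4 are equivalent.

The rest is the transfer argument of (Kanazawa, 1998). Clearly 3 implies 2. A $k$-valued structure language over $\Sigma$ arises from a rigid one over $\Sigma\times\{1,\dots,k\}$ by erasing indices. Each structure has finitely many indexings, so 2 implies 3 by Theorem 3.

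For strings, note that a unary linear rule only permutes the types held by the last $d$ or fewer entries and changes their slashes. With $\sigma$ slashes, a run of unary steps therefore visits at most $d!\,\sigma^d$ types. Removing repetitions, we need only structures whose unary runs are shorter than this. Each string is the yield of finitely many such structures, so Theorem 3 applies again. The same bound makes universal membership decidable for strings, as it is for structures. Theorem 2 gives learnability. $\square$

**Corollary 16** *The conclusions of Theorem 15 hold for every separated set whose rules satisfy $|\gamma|\le|\alpha|$.*

**Proof:** No rewriting step lengthens a word, so there is no pump. $\square$

The numbers $|\alpha|$ and $|\gamma|$ are the degrees of the functor and the result, so conservative rules are the case of strict inequality. The corollary covers application with all substitution rules. It also covers application with first-degree composition, permutation and wrapping in any combination.

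### 4.4 Rules that raise the degree

**Corollary 17** *Let $R$ be a separated set in which every $\alpha$ has length one. If $R$ has a pump, some slash $a$ rewrites to a word that begins with $a$ and contains a second $a$. The converse holds if every slash has an application rule.*

**Proof:** Given a pump, choose $n$ with $n|v|>|c|+|v|$. Let $i$ be the leftmost position ever rewritten in $v^np\to^*c\to^*v^nq$. Then $i\le|c|+1$. When position $i$ is first rewritten, it is the last position and carries the $i$th letter $a$ of $v^n$. So $a$ rewrites to $v^nq$ with its first $i-1$ letters removed. This word has $a$ in positions $1$ and $|v|+1$.

Conversely, application deletes last letters. So we have $a\to^*aua$ for some $u$, and then $(au)^na\to^*a\to^*(au)^na$. $\square$

This classifies all sets consisting of the two classical rules and finitely many composition rules over $/$ and $\backslash$. For example, take the classical rules, the compositions
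$$X/Y,\ Y/Z\Rightarrow X/Z\qquad\text{and}\qquad Y\backslash Z,\ X\backslash Y\Rightarrow X\backslash Z,$$
and any finite number of crossed compositions
$$X/Y,\ (Y\backslash Z)\beta\ \Rightarrow\ (X\backslash Z)\beta$$
of arbitrary degrees. Under these rules $\backslash$ never rewrites to a longer word, and every longer word obtained from $/$ begins with $\backslash$. So this set and its separated subsets give finite elasticity.

Such classes are not context-free, even in the rigid case. Following the analysis of Dutch in (Steedman, 2000), use the classical rules, the rule $X/Y,\ Y\backslash Z/U\Rightarrow X\backslash Z/U$, and the grammar
$$f\mapsto y,\quad g\mapsto z,\quad f'\mapsto t\backslash y/t,\quad g'\mapsto t\backslash z/t,\quad h\mapsto t .$$
In a sentence from $\{f,g\}^*\{f',g'\}^*h$, the primed symbols must compose from left to right, then consume $h$, and then consume the remaining symbols from right to left. These sentences are thus exactly the strings $xx'h$, where $x'$ is the primed copy of $x$.

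With more slashes, all $\epsilon$-free languages of CCG can be reached.

**Theorem 18** *There is a fixed finite set $R_0$ of binary linear rules such that, over every finite alphabet:*

1. *For each $k$, the $k$-valued grammars have finite elasticity and are effectively learnable from strings.*
2. *Every $\epsilon$-free tree-adjoining language is generated by a $k$-valued grammar for some $k$.*

**Proof:** Use the *plain* slashes $/,\backslash$, two *active* slashes $/',\backslash'$, and a *frozen* copy of each of these four. Let $\bar\beta$ be $\beta$ with its slashes frozen. The set $R_0$ consists of the two classical rules and the rules
$$X/'Y,\ Y\bar\beta\Rightarrow X\beta\qquad\text{and}\qquad Y\bar\beta,\ X\backslash'Y\Rightarrow X\beta,$$
where $\beta$ has one to three entries holding fresh variables, its first slash is plain, and none of its slashes is frozen.

An active slash rewrites to a word beginning with a plain one, a plain slash can only be deleted, and a frozen slash is never rewritten. Corollary 17 and Theorem 15 give 1.

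For 2 we use two published results.

- Every $\epsilon$-free tree-adjoining language is generated by a CCG without lexical entries for $\epsilon$. This CCG has finitely many initial types and finitely many application and composition rules. A rule may prescribe the primitive prefix of its functor and the values of variables other than $X$ (Schiffer and Maletti, 2021).
- Every $\epsilon$-free context-free language has a grammar whose productions have the forms $M\to\ell$ and $M\to\ell M_1\cdots M_m\ell'$, with terminals $\ell,\ell'$ and $0\le m\le2$ (Hotz, 1978; Engelfriet, 1992).

Take such a CCG. All entries of its derived types come from its lexicon, so the set $N$ of types used as arguments is finite. A *letter* is a pair consisting of a member of $N$ and a side, left or right. For $A\in N$ and $w\in\Sigma$, let $C_{A,w}$ be the set of sequences of letters with which some type of $w$ can combine in turn, always as functor, to give $A$. Add a new member $t$ to $N$, and define $C_{t,w}$ likewise with any initial type as the outcome. We say that sentences have type $t$.

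These languages are context-free. As in the usual treatment of CCG (Vijay-Shanker and Weir, 1994), a pushdown automaton keeps the entries of the functor on its stack and its primitive prefix in its state. Take grammars of the above form for the languages $C_{A,w}\setminus\{\epsilon\}$, with disjoint sets of nonterminals.

The primitive types of the new grammar are the members of $N$ and the productions. For a letter $\ell$ with first component $B$, let $e(\ell)$ be the plain entry that holds $B$ and points to the side of $\ell$. For a production $P=M\to\ell$, put $e(P)=e(\ell)$. For $P=M\to\ell M_1\cdots M_m\ell'$, let $e(P)$ be the active entry that holds $P$ and points to the side of $\ell$. The *expansions* of the latter production are the stacks
$$e(\ell')\,e(P_m)\cdots e(P_1),$$
where each $P_i$ is a production for $M_i$.

The *goals* of $B\in N$ are the primitive type $B$ and all types $P\bar\beta$, where $\beta$ is an expansion of $P$ and the first letter of $P$ has first component $B$. For each $A\in N$ and each goal $\Gamma$ of $A$, give $w$ the types $\Gamma e(P)$, where $P$ ranges over the productions for the start symbol of $C_{A,w}$. If $\epsilon\in C_{A,w}$, also give $w$ the type $\Gamma$.

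By induction, every derivable type is a goal followed by a stack of entries $e(\cdot)$, and the goal is constant along a path. An argument consists of a primitive type followed only by frozen entries, so it is a goal.

A step therefore either removes $e(\ell)$, or replaces $e(P)$ by an expansion of $P$. In doing so it takes a goal of the member of $N$ named by $\ell$, or by the first letter of $P$, on the prescribed side. Every such move is available with a suitable goal. These are the moves of a top-down parser, so the paths from $w$ to any fixed goal of $A$ read exactly $C_{A,w}$.

Induction on length now shows that a string has a given goal of $A$ as a type if and only if it had type $A$ in the original grammar. Taking $A=t$ proves 2. $\square$

### 4.5 Rules outside the theorem

**Proposition 19** *Under the classical rules and the conservative rule $X/Y,\ Z/U\Rightarrow X$, the rigid string languages and the rigid structure languages over three symbols have infinite elasticity.*

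**Proof:** Let $G_n$ assign $f\mapsto t/z$, $h\mapsto z$, and $g\mapsto y/z/\cdots/z$ with $n$ entries. In a derivation of $fgh^j$, the symbol $g$ must first consume all the $h$'s, and must then still have a complex type. So $fgh^j\in\mathrm L(G_n)$ exactly when $j<n$. Take $s_n=fgh^n$. The claim for structures follows from Theorem 3. $\square$

This contradicts Theorem 14 of (Costa Florêncio, 2001) as stated. Its proof sketch translates each rigid grammar into a $k$-valued classical one and needs a uniform $k$, but $k$ depends on the grammar.

Nor can separation be dropped from Theorem 15. The following rules have no pump.

**Proposition 20** *Under forward application $\mathsf A$, composition $\mathsf B: X/Y,\ Y/Z\Rightarrow X/Z$ and substitution $\mathsf S: X/Y/Z,\ Y/Z\Rightarrow X/Z$, the rigid structure languages over five symbols have infinite elasticity.*

**Proof:** Fix $n$. For $i\ge n$ let $A_i,B_i,C_i$ be distinct primitive types. For $i<n$ put, in descending order,
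$$A_i=B_{i+2}/A_{i+1},\qquad B_i=B_{i+2}/C_{i+2}/A_{i+1},\qquad C_i=C_{i+2}/A_{i+1}.$$
The grammar $G_n$ gives the symbols $f,b_0,b_1,c_0,c_1$ the types $t/A_0,B_0,B_1,C_0,C_1$. Independently of $n$, define structures
$$a_i=\mathsf S(b_i,c_i),\qquad c_{i+2}=\mathsf A(c_i,a_{i+1}),\qquad b_{i+2}=\mathsf A(\mathsf A(b_i,a_{i+1}),c_{i+2}).$$

In a rigid grammar a structure has at most one type. By induction, $b_i$ and $c_i$ have types $B_i$ and $C_i$ for $i\le n$, and $a_i$ has type $A_i$ for $i<n$. The structure $a_n$ has no type, since $B_n$ is primitive.

For $i<n$, the context $H_i[\,\cdot\,]=\mathsf B(\mathsf A(b_i,\cdot\,),c_i)$ takes type $A_{i+1}$ to $A_i$. Hence
$$T_m=\mathsf A(f,H_0[H_1[\cdots H_{m-1}[a_m]\cdots]])$$
belongs to $\mathrm{FL}(G_n)$ for $m<n$, whereas $T_n$ does not. $\square$

This settles every combination of the four rules listed in (Costa Florêncio, 2001), namely $\mathsf B$, $\mathsf S$ and their mirror images.

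**Corollary 21** *Add any of these four rules to the classical rules. The rigid structure languages have finite elasticity over every finite alphabet if and only if composition and substitution are not both present in the same direction.*

**Proof:** If both are present in one direction, Proposition 20 or its mirror image applies. Further rules make no difference, because structures name the rules they use. Otherwise the set is separated and Corollary 16 applies. $\square$

## 5 Concluding Remarks

For separated rule sets, the only obstacle to finite elasticity is the ability to dismantle arbitrarily long stacks and rebuild the same slashes, and finite automata detect it. Growth of types is in itself no obstacle. Kanazawa's learnability theorem therefore extends, with no bound on the lexical types, to a rule set that generates all $\epsilon$-free tree-adjoining languages.

Two questions remain. Necessity has been proved for structures labelled with rules, and we have not determined which sets with a pump have infinite elasticity on strings. We also have no general criterion for sets that mix composition and substitution without separation.
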